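\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Val}{{\rm Val}}
\begin{document}
\title{The Greatest Guarantee for Prediction with Expert Advice
in Games with Unbounded Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study games of $N$ experts whose one-step gains are arbitrary
nonnegative numbers. Suppose that Learner is told in advance a list of gains
for each expert, but not who will receive which list, when, or what other
gains will occur. For every collection of lists we determine what he can
guarantee, up to an absolute constant factor. We then construct one scale-free
algorithm which is told nothing and earns a constant fraction of this amount
in every game. Hence, up to a constant factor, there is a greatest monotone
guarantee, and it is given by an explicit formula. For a single list we find
the value exactly. A fraction $1-\epsilon$ of it can be earned without advance
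information if the informed Learner faces
$O(\epsilon^{-2}\ln(1/\epsilon))$ times more experts, and this order is optimal.
\end{abstract}

\section{Introduction}\label{intro}

An experts algorithm repeatedly chooses whom to follow in a pool of $N\ge2$
experts. At step $t$, having seen all earlier gains, {\it Learner} follows
Expert $i$ with probability $p^i_t$. Then the experts receive gains
$s^i_t\ge0$, on which we impose no other restriction, and Learner receives the
expected gain $l_t=\sum_ip^i_ts^i_t$. A {\it game} $G$ is a finite table
$(s^i_t)$. If it has $T$ steps, we write $s^i_{1:T}=\sum_ts^i_t$ and
$l(G)=l_{1:T}=\sum_tl_t$. A {\it list} is a finite multiset of positive
numbers, and $s^i$ denotes the list of positive gains of Expert $i$.

For bounded gains, the perturbed leader of Hannan~\cite{Han} and of Kalai and
Vempala~\cite{KV} earns in the long run nearly as much as the best expert.
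V'yugin~\cite{V08} asked what remains of this when the gains are unbounded.
For two experts he proved that an algorithm earning a fraction $1-\delta$ of
the best cumulative gain in bounded games earns no more than about a fraction
$\delta$ in some unbounded game. His algorithm earns a fraction close to
$1-\mu$ in games of small deviation, where one-step gains are small relative
to the best cumulative gain, and a fraction $e^{-2/\mu}(1-\mu)$ in all games.
He continued this work in~\cite{V11}.

So the best cumulative gain is in general too much to ask for. If it is
received in one step, Learner can count on only a fraction $1/N$ of it. If it
is received in many small steps, he can get almost all of it. What is the right
quantity to ask for in an arbitrary game, and can one algorithm always earn it?

Later work on unbounded gains has mostly concerned additive regret. The
algorithms of~\cite{CMS,dR,OP,CLW} adapt to an unknown range, and their bounds
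depend on the largest one-step range of gains in the whole pool. Moulin et
al.~\cite{MEH} and Shibukawa and Ito~\cite{SI} remove this dependence under
moment assumptions. Bubeck et al.~\cite{BDHN} obtain a bound depending on the
range of the chosen expert only, but all ranges must be given in advance.
When a few gains dominate, such regret bounds may exceed the best cumulative
gain, and they leave our question open.

To make the question precise, say that a game $G'$ {\it contains} $G$ if, after
renumbering the $N$ experts, each list of $G$ is a sub-multiset of the
corresponding list of $G'$. Define
$$
\Val(G)=\sup_{\rm algorithms}\ \inf_{G'\text{ contains }G}l(G').
$$
The algorithm here may depend on $G$, so $\Val(G)$ is what an {\it informed}
Learner can guarantee. Additional gains are allowed because otherwise the
first gain of an expert could reveal which list is his.

Call a function $\Phi$ of a game {\it monotone} if $\Phi(G')\ge\Phi(G)$ whenever
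$G'$ contains $G$. Call it a {\it guarantee} if some algorithm has
$l(G)\ge\Phi(G)$ for all $G$. The average cumulative gain is a monotone
guarantee. So are the usual first-order bounds against the best expert or a
quantile of experts, applied to truncated gains. Every monotone guarantee is
at most $\Val$.

For a list $x=(x_1,\dots,x_m)$ put $A_0(x)=1$ and
$$
A_k(x)=\sum_{j_1,\dots,j_k\ {\rm distinct}}x_{j_1}\cdots x_{j_k}.
$$
This is $(\sum_jx_j)^k$ without the terms having a repeated index, that is,
$k!$ times the $k$th elementary symmetric polynomial. Define the monotone function
$$
\Lambda(G)=\max_{k\ge1}\Big(\frac1N\sum_{i=1}^NA_k(s^i)\Big)^{1/k}.
$$
Our main result (Theorems~\ref{upper} and~\ref{main}) is that one algorithm
satisfies
\begin{equation}\label{summary}
l(G)\ge\tfrac13\Lambda(G)\ge\tfrac1{1200}\Val(G)
\end{equation}
for all $N$ and all games $G$. There is no additive term, and the algorithm
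knows neither the scale of the gains nor the horizon.

For comparison with one expert we obtain more precise results. Let $\xi^i_j$ be
independent exponential variables with mean 1, and put
$$
W_n(x)=E\min_{1\le i\le n}\sum_jx_j\xi^i_j .
$$
A Learner who is told that some expert will receive the list $x$ can guarantee
exactly $W_N(x)$ (Theorem~\ref{exact}). An uninformed Learner can guarantee
$(1-\epsilon)\max_iW_n(s^i)$ with $n=O(N\epsilon^{-2}\ln(1/\epsilon))$, and for
large $N$ no smaller order of $n$ is possible (Theorems~\ref{price}
and~\ref{main}).

We use several ideas from earlier work. The products $\prod_t(1+\lambda s^i_t)$
are the weights of the Prod algorithm of Cesa-Bianchi et al.~\cite{CMS}. We
integrate them against $d\lambda/\lambda$, an improper prior used by Koolen and
van Erven~\cite{KE}, and normalize by a common shift, as in~\cite{BDHN}.
Theorem~\ref{exact} adapts the random playout method of Abernethy, Warmuth and
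Yellin~\cite{AWY} and of Abernethy and Warmuth~\cite{AW}. Elementary symmetric
polynomials replace exponential moments in the tail bounds of Schmidt et
al.~\cite{SSS}, and products of bets in the tests of Ming et al.~\cite{Ming}.

\section{Learning in games with lists of gains known in advance}\label{limits}

In this section we bound the gain of an arbitrary algorithm from above. Our
constructions use the probabilities $p^i_t$ but not Learner's random choices,
so each of them produces a fixed game. For a set $B$ of experts, $p(B)$ is the
probability of following a member of $B$ at the coming step. Gains that are not
mentioned are zero.

Put
$$
K_x(\lambda)=\prod_j(1+\lambda x_j)=\sum_{k\ge0}A_k(x)\frac{\lambda^k}{k!}.
$$
We will often use the condition
\begin{equation}\label{cond}
K_x(\lambda)\le ne^{\lambda a}\quad\text{for all }\lambda>0.
\end{equation}
It holds for $x=s^i$, $n=N$, $a=\Lambda(G)$, since $A_k(s^i)\le N\Lambda(G)^k$.
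It also holds for $a=W_n(x)$, since by Jensen's inequality
$$
e^{-\lambda W_n(x)}\le E\sum_{i\le n}e^{-\lambda\sum_jx_j\xi^i_j}=n/K_x(\lambda).
$$
Take $\lambda=\delta/z$ and use $\ln(1+y)\ge y-y^2/2$ for the items truncated
at $z$. We see that (\ref{cond}) implies
\begin{equation}\label{trunc}
a\ge\Big(1-\frac\delta2\Big)\sum_j\min\{x_j,z\}-\frac z\delta\ln n
\qquad(z>0,\ 0<\delta<1).
\end{equation}

\begin{theorem}\label{upper}
For every game $G$ and every algorithm there is a game $G'$ containing $G$
such that $l(G')\le400\Lambda(G)$. Hence $\Val(G)\le400\Lambda(G)$.
\end{theorem}
{\it Proof}. We hide the recipient of a list in a block of experts. Let $b$
divide the size of a block $B$. To {\it serve} an item $x_j$ with divisor $b$
means to give the gain $x_j$ to the $|B|/b$ least probable members of $B$ and
to replace $B$ by this subset. Learner gets at most $(x_j/b)p(B)$ from it. We
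call $x_j/b$ the {\it cost} of the item. The first lemma chooses the divisors.

\begin{lemma}\label{plan}
If a nonempty list $x$ satisfies (\ref{cond}) with an integer $n\ge1$, then
there are positive integers $b_j$ such that $\prod_jb_j\le n$ and
$\sum_jx_j/b_j\le4.4a$.
\end{lemma}
{\it Proof}. The function $\lambda\mapsto\prod_j\lceil\lambda x_j\rceil$ is
nondecreasing, left continuous, unbounded, and equal to 1 near zero. Let
$\lambda$ be the largest point at which it is at most $n$. Put
$b_j=\lceil\lambda x_j\rceil$ and $\sigma=\sum_j\min\{1,\lambda x_j\}$. Then
$\sum_jx_j/b_j\le\sigma/\lambda$ and $\prod_j(\lfloor\lambda x_j\rfloor+1)>n$.
For $y\ge0$ we have
$$
1+4y\ge(\lfloor y\rfloor+1)(5/2)^{\min\{1,y\}}.
$$
This follows from convexity if $y<1$, and from $1+4y\ge\frac52(1+y)$ if
$y\ge1$. Thus $ne^{4\lambda a}\ge K_x(4\lambda)\ge n(5/2)^\sigma$, and
$\sigma/\lambda\le4a/\ln(5/2)\le4.4a$. $\triangle$

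If we served the lists one after another, Learner could collect the costs of
all of them. The second lemma shows that any number of lists can be served for
a constant multiple of the cost of one.

\begin{lemma}\label{schedule}
Consider finitely many lists with divisors, each of total cost at most $a$.
Let them have disjoint blocks, the size of a block being the product of the
divisors of its list. Then any history can be continued so that some member of
each block receives its whole list, while Learner gains at most $24a$.
\end{lemma}
{\it Proof}. Choose units so that $a=1$. An item has {\it class} $d\ge0$ if
its cost lies in $(2^{-d-1},2^{-d}]$. Each list is served in order of
nondecreasing class. We keep an auxiliary clock $\tau$, initially 0. For each
of the finitely many classes that occur we keep a number $y_d$, initially
$\alpha_d=2^{-d-1}$.

At a step of the game, let $P_d$ be the total probability of the current blocks
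whose next item has class $d$. Then $\sum_dP_d\le1$. Run the clock, with every
$y_d$ growing at the rate $2^dy_d\ln2$, until
$$
y_d\ge\max\{P_d,\alpha_d\}
$$
for some $d$. This may hold at once. Choose one such $d$, serve the next item
of every list whose next item has class $d$ (there may be none), and halve
$y_d$. This completes the step.

The clock runs only while $y_d<\max\{P_d,\alpha_d\}$ for all $d$. Hence
$\alpha_d/2\le y_d\le1$ always, and $\sum_dy_d\le2$ while the clock runs.

Consider a list with $c_d$ items of class $d$, so that $\sum_d2^{-d}c_d\le2$.
During the period when its next item has class $d$, the number $y_d$ is halved
at most $c_d$ times. If the clock advances by $\Delta$ in this period, then
$2^d\Delta-c_d\le\log_2(2/\alpha_d)=d+2$. So, until this list is finished,
$$
\tau\le\sum_{d\ge0}2^{-d}(c_d+d+2)\le8.
$$
While $\tau\le8$, each $y_d$ can be halved at most $8\cdot2^d+1$ times. Thus
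all lists are finished after finitely many steps.

Put $Y=\sum_d2^{-d}y_d$. Initially $Y\le2/3$, and the total increase of $Y$ is
at most $8\cdot2\ln2$. When class $d$ is served, Learner gains at most
$2^{-d}P_d\le2^{-d}y_d$, which is twice the decrease of $Y$. His total gain is
therefore at most $2(2/3+16\ln2)<24$. $\triangle$

We return to the theorem. We may assume $\Lambda(G)>0$. Put $a=3\Lambda(G)$ and
$Q_i=\sum_{k\ge1}A_k(s^i)/a^k$. Then $\sum_iQ_i\le N\sum_{k\ge1}3^{-k}=N/2$.

A list with $Q_i>1$ satisfies (\ref{cond}) with $n=\lceil Q_i\rceil\le2Q_i$.
So the divisors of Lemma~\ref{plan} allow disjoint blocks for all these lists.
By Lemma~\ref{schedule} we serve them while Learner gains at most $24\cdot4.4a$.

Each remaining list has sum at most $aQ_i\le a$. Assign these lists to distinct
experts other than the final recipients of the lists already served, and use
Lemma~\ref{schedule} with all divisors equal to 1. The resulting game contains
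$G$, and Learner has gained at most $24\cdot5.4a<400\Lambda(G)$. $\triangle$

For one list the value can be found exactly. The optimal informed algorithm
follows a leader perturbed by exponential variables.

\begin{theorem}\label{exact}
If one expert of $G$ has the list $x$ and the others have empty lists, then
$\Val(G)=W_N(x)$. Moreover, for any function $\varphi$ of a list, if
$\max_i\varphi(s^i)$ is a guarantee, then $\varphi\le W_N$.
\end{theorem}
{\it Proof}. Let $R^i$ be the set of indices of the items of $x$ that Expert $i$
has not yet received. If his gain equals one of these items, we delete one
corresponding index. Put $X^i=\sum_{j\in R^i}x_j\xi^i_j$ and $U=E\min_iX^i$.
Initially $U=W_N(x)$, and $U=0$ as soon as some $R^i$ is empty. Until then, let
$q^i$ be the probability that $X^i$ is the smallest. Ties have probability 0.

Deleting $j$ from $R^i$ lowers the minimum by $\min\{x_j\xi^i_j,Z\}$, where
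$$
Z=\Big(\min_{h\ne i}X^h-(X^i-x_j\xi^i_j)\Big)^+
$$
is independent of $\xi^i_j$. So $U$ decreases by
$$
x_jE(1-e^{-Z/x_j})=x_jP\{x_j\xi^i_j<Z\}=x_jq^i.
$$
If several experts delete an index at the same step, the minimum falls by the
largest of the separate decreases, which is at most their sum. Hence the
algorithm $p=q$ gains at least the decrease of $U$ at every step, and
$\Val(G)\ge W_N(x)$.

Conversely, for any algorithm there is at each step an $i$ with $p^i\le q^i$.
Give this expert alone one of his remaining items. Learner gains at most the
decrease of $U$. After finitely many steps some expert has exactly the list
$x$, and Learner has at most $W_N(x)$. This proves both upper bounds. $\triangle$

An uninformed Learner must lose a constant factor. The following proposition
is the argument of~\cite[Theorem 1]{V08} applied to our quantities.

\begin{proposition}\label{half}
If $c\Lambda(G)$ or $c\max_iW_N(s^i)$ is a guarantee, then $c\le N/(2N-1)$.
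\end{proposition}
{\it Proof}. Give the gain 1 to Expert 1 at every step. By (\ref{trunc}), both
quantities are at least $T-o(T)$ after $T$ steps, so $\sup_tp^1_t\ge c$. At any
step $t$ we may instead give a gain $z$ to the least probable other expert.
Then both quantities are at least $z/N$. Letting $z\to\infty$ gives
$c/N\le(1-p^1_t)/(N-1)$. Hence $c/N\le(1-c)/(N-1)$. $\triangle$

To obtain a factor close to 1 we must therefore compare with $W_n$ for some
$n>N$, that is, with an informed Learner who faces a larger pool. The next
theorem shows how large $n$ has to be.

\begin{theorem}\label{price}
There is an absolute constant $c>0$ with the following property. Let
$0<\epsilon\le1/10$ and let $N$ be sufficiently large in terms of $\epsilon$.
If an algorithm for $N$ experts satisfies
\begin{equation}\label{hyp}
l(G)\ge(1-\epsilon)\max_iW_n(s^i)
\end{equation}
in all games, then $n\ge cN\epsilon^{-2}\ln(1/\epsilon)$.
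\end{theorem}
{\it Proof}. Put $k=\lfloor1/\epsilon\rfloor-1$, $j=k-3$, $R=2j^2+j$ and $b=2R$.
Then $1-\epsilon\ge k/(k+1)$ and $j\ge1/(2\epsilon)$. Assume $N\ge2b^R$.

After a given history, a nonempty set $B$ of experts is a {\it group of order
$d$} if each member has received exactly $d$ positive gains, with the same
product $P$ for all members. Its {\it mass} is $|B|P/n$. We prove three claims.
In each of them the history is arbitrary, $L>0$ is an upper bound on Learner's
cumulative gain, and $B$ is a group of mass $M$.

\smallskip\noindent
{\it Claim 1. If $B$ has order $k-1$, then $p(B)\ge e^{-3}(k-1)!\,M/L^{k-1}$.}

For a list $x$ of $k$ items with product $P$, the joint density of the
variables $x_h\xi^1_h$ is at most $1/P$. So their sum is at most $v$ with
probability at most $v^k/(k!P)$, and
$$
W_n(x)\ge\int_0^\infty\Big(1-\frac{nv^k}{k!P}\Big)^+dv
=\frac k{k+1}\Big(\frac{k!P}n\Big)^{1/k}.
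$$
Take any $p>p(B)$, and give the gain $|B|L/(kp)$ to the least probable member
of $B$. Learner gains at most $L/k$, so (\ref{hyp}) yields
$$
\frac{k+1}kL\ge\Big(\frac k{k+1}\Big)^2\Big(\frac{(k-1)!\,ML}p\Big)^{1/k}.
$$
The claim follows from $(k/(k+1))^{3k}\ge e^{-3}$.

\smallskip\noindent
{\it Claim 2. If $B$ has order 2 and $b^R$ divides $|B|$, then
$M\le C\epsilon L^2$, where $C=64e^5$.}

Put $h=L/j$ and $B_0=B$, and let $B_1,\dots,B_j$ be empty. At each of the next
$R$ steps, simultaneously for all $d<j$, give the gain $bh$ to the $|B_d|/b$
least probable members of $B_d$ and move them to $B_{d+1}$. This is possible
because after $r$ steps all sizes are divisible by $b^{R-r}$.

Let $p_r=p(B_j)$ after $r$ steps. Members of $B_j$ receive nothing, so Learner
gains at most $h(1-p_r)$ at the next step. Put $\sigma_r=(r-j)h$ and
$y_r=\sum_{r'<r}p_{r'}/(2j)$. After $r$ steps his cumulative gain is at most
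$$
L_r=L+h\sum_{r'<r}(1-p_{r'})=\sigma_r+2L(1-y_r).
$$
Let $j^2+j\le r\le R$, so that $jL\le\sigma_r\le2jL$. Then
$$
L_r\le2(j+1)L,\qquad
(L_r/\sigma_r)^j\le e^{2jL(1-y_r)/\sigma_r}\le e^{2-y_r}.
$$
Also,
$$
\frac{|B_j|}{|B|}\ge\binom rjb^{-j}\Big(1-\frac1b\Big)^{r-j}
\ge\frac{(r-j)^j}{2\,j!\,b^j}.
$$
So $B_j$ is a group of order $k-1=j+2$ and of mass at least
$M\sigma_r^j/(2\,j!)$. By Claim 1,
$$
p_r\ge\frac{(j+2)(j+1)M\sigma_r^j}{2e^3L_r^{j+2}}\ge\frac{Me^{y_r}}{8e^5L^2}.
$$
Since $y_{r+1}-y_r=p_r/(2j)\le1$, we obtain
$$
e^{-y_r}-e^{-y_{r+1}}\ge\frac{e^{-y_r}p_r}{4j}\ge\frac M{32e^5jL^2}.
$$
Summing over the $j^2$ values $r=j^2+j,\dots,R-1$ gives
$M\le32e^5L^2/j\le C\epsilon L^2$.

\smallskip\noindent
{\it Claim 3. If $B$ has order 1 and $b^R$ divides $|B|$, then
$p(B)\ge M/(4C\epsilon L)$.}

Take any $p>p(B)$ and give the gain $L/p$ to all members of $B$. Learner now
has at most $2L$, and $B$ has order 2 and mass $ML/p$. Apply Claim 2.

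\smallskip
Fix $B\subseteq\{2,\dots,N\}$ with $|B|\ge N/2$ and $|B|$ divisible by $b^R$.
Choose a positive integer $r_0\ge2\epsilon^{-2}\ln n$ and put $\eta=1/r_0$.
Suppose that all positive gains of Expert 1 equal $\eta$ and that their sum is
$S\ge1$. By (\ref{hyp}), and by (\ref{trunc}) with $z=\eta$ and
$\delta=\epsilon$, Learner then has at least $(1-2\epsilon)S$.

Give $\eta$ to Expert 1 for $r_0$ steps. By the last observation,
$p(B)\le2\epsilon$ at one of these steps. Keep only the history before that
step. Expert 1 has some total $S_0<1$, and Learner has at most $S_0$. Now give
$1/(2\epsilon)$ to all members of $B$. Learner gains at most 1, and $B$ becomes
a group of order 1 and of mass $M\ge N/(4\epsilon n)$.

Finally, put $H=\lceil1/\epsilon\rceil$ and give $\eta$ to Expert 1 for $Hr_0$
more steps. After $r$ of them Learner has at most $2+r\eta$. By Claim 3, the
part of the total $H$ that he misses by following members of $B$ is at least
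$$
\sum_{r=0}^{Hr_0-1}\frac{\eta M}{4C\epsilon(2+r\eta)}
\ge\frac N{16C\epsilon^2n}\ln\Big(1+\frac H2\Big).
$$
His final gain is at least $(1-2\epsilon)(S_0+H)$, so the missed part is at
most $1+2\epsilon(S_0+H)\le4$. Since $\ln(1+H/2)\ge\frac12\ln(1/\epsilon)$, the
theorem holds with $c=1/(128C)$. $\triangle$

\section{Universal algorithm}\label{algorithm}

In this section we show that the bounds of Theorems~\ref{upper}
and~\ref{price} are attained up to constant factors.

Let $A^i_k(t)$ be the value of $A_k$ on the list of Expert $i$ after step $t$,
and put $\bar A_k(t)=\frac1N\sum_iA^i_k(t)$. These numbers vanish for $k>t$, and
\begin{equation}\label{update}
A^i_0(t)=1,\qquad A^i_k(t)=A^i_k(t-1)+ks^i_tA^i_{k-1}(t-1).
\end{equation}
The algorithm has parameters $0<\theta<1$ and $\mu>0$. If $\bar A_1(t)>0$, let
$u_t$ be the unique positive root of
\begin{equation}\label{root}
\mu\sum_{k\ge1}\frac{\bar A_k(t)}{ku^k}=1,
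\end{equation}
and define the probability vector
\begin{equation}\label{weights}
q^i_{t+1}=\frac\mu N\sum_{k\ge1}\frac{A^i_k(t)}{ku_t^k}
=\frac\mu N\int_0^\infty\Big(\prod_{\tau\le t}(1+\lambda s^i_\tau)-1\Big)
e^{-\lambda u_t}\frac{d\lambda}\lambda.
\end{equation}
If $\bar A_1(t)=0$, put $q^i_{t+1}=1/N$.

\medskip
{\bf Universal algorithm}.

\noindent FOR $t=1,2,\dots$

Follow Expert $i$ with probability $p^i_t=\theta/N+(1-\theta)q^i_t$.

Observe the gains $s^i_t$ and compute $q_{t+1}$ by
(\ref{update})--(\ref{weights}).

\noindent ENDFOR
\medskip

Step $t$ takes $O(Nt)$ arithmetic operations and the solution of one monotone
equation. Multiplying all gains by a positive number does not change the
probabilities.

\begin{theorem}\label{main}
{\rm (i)} For $\theta=1/3$ and $\mu=1/2$, in every game
$$
l(G)\ge\tfrac13\Lambda(G)\ge\tfrac18\max_iW_N(s^i).
$$
{\rm (ii)} Let $0<\epsilon<1$, $\theta=\epsilon/3$ and $\mu=\theta/\ln(1/\theta)$.
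For every integer $n\ge1+9N\epsilon^{-2}\ln(3/\epsilon)$, in every game
$$
l(G)\ge(1-\epsilon)\max_iW_n(s^i).
$$
\end{theorem}

We derive this theorem from Theorem~\ref{potential} and Lemma~\ref{race} below.

\begin{theorem}\label{potential}
Put $\rho=\theta/((1-\theta)\mu)$ and $\gamma=1-e^{-\rho}$. If $\bar A_1(T)>0$,
then
\begin{equation}\label{basic}
l_{1:T}\ge(1-\theta)\Big(\gamma u_T+
\mu\sum_{k\ge2}\frac{\bar A_k(T)}{k(k-1)u_T^{k-1}}\Big).
\end{equation}
\end{theorem}
{\it Proof}. Put $D(a,u)=u-a+a\ln(a/u)$ and $a_t=\mu\bar A_1(t)$. Define
$$
R_t(u)=\mu\sum_{k\ge2}\frac{\bar A_k(t)}{k(k-1)u^{k-1}},\qquad
\Psi_t=\inf_{u>0}\{D(a_t,u)+R_t(u)\}.
$$
The derivative of the expression in braces is
$1-\mu\sum_{k\ge1}\bar A_k(t)/(ku^k)$. So for $a_t>0$ the infimum is attained
at $u_t$. We show that
\begin{equation}\label{step}
\Psi_t-\Psi_{t-1}\le\sum_iq^i_ts^i_t.
\end{equation}
If $a_{t-1}=0$, then $R_t=R_{t-1}=0$ and $\Psi_t=\Psi_{t-1}=0$. Otherwise put
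$u=u_{t-1}$ and $\Delta=a_t-a_{t-1}\ge0$, and use the point $u+\Delta$ in the
definition of $\Psi_t$. The function $D$ is convex and positively homogeneous,
hence subadditive, and it vanishes on the diagonal. Therefore
$$
D(a_t,u+\Delta)\le D(a_{t-1},u).
$$
Since $R_t$ is nonincreasing, (\ref{update}) and (\ref{weights}) give
\begin{align*}
R_t(u+\Delta)\le R_t(u)&=R_{t-1}(u)+\frac\mu N\sum_is^i_t
\sum_{k\ge2}\frac{A^i_{k-1}(t-1)}{(k-1)u^{k-1}}\\
&=R_{t-1}(u)+\sum_iq^i_ts^i_t.
\end{align*}
This proves (\ref{step}). No bound on $s^i_t$ was needed, because $R_t(u)$ is
an affine function of the gains of step $t$.

Summing (\ref{step}) and adding the uniform part of $p_t$, we obtain
$$
l_{1:T}\ge\theta\bar A_1(T)+(1-\theta)\Psi_T
=(1-\theta)\big(\rho a_T+D(a_T,u_T)+R_T(u_T)\big).
$$
The minimum of $\rho a+D(a,u)$ over $a$ is attained at $a=ue^{-\rho}$ and
equals $\gamma u$. This gives (\ref{basic}). $\triangle$

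The next lemma connects the polynomials $A_k$ with the exact value $W_n$.

\begin{lemma}\label{race}
Let $u,Q>0$, and suppose that $\sum_{k\ge1}A_k(x)/v^k\le Qu/(v-u)$ for all
$v>u$. Then $W_n(x)\le u(1+Q/(n-1))$ for all $n\ge2$.
\end{lemma}
{\it Proof}. Put $X=\sum_jx_j\xi^1_j$. Lemma~\ref{tail} in Appendix~\ref{app}
states that $P\{X\le v\}\ge1/\sum_{k\ge0}A_k(x)v^{-k}$. Hence
$P\{X>v\}\le(1+(v-u)/(Qu))^{-1}$ for $v>u$, and
$$
W_n(x)=\int_0^\infty P\{X>v\}^n\,dv
\le u+\int_0^\infty\Big(1+\frac y{Qu}\Big)^{-n}dy=u+\frac{Qu}{n-1}.
$$
$\triangle$

\medskip\noindent
{\it Proof of Theorem~\ref{main}}. We may assume that some gain is positive.
Write $u=u_T$, $\bar A_k=\bar A_k(T)$ and $\Lambda=\Lambda(G)$.

(i) Here $\gamma=1-1/e$. The uniform part of $p_t$ gives $l(G)\ge\bar A_1/3$.
For $k\ge2$, keep only the $k$th term of the sum in (\ref{basic}). Apply the
inequality between arithmetic and geometric means to this term and to $k-1$
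copies of $\gamma u/(k-1)$. We get
$$
l(G)\ge\frac23\,\frac k{k-1}\,\gamma\Big(\frac\mu{\gamma k}\Big)^{1/k}\bar A_k^{1/k}
\ge\frac23\,\gamma\Big(\frac{e\mu}{\gamma k}\Big)^{1/k}\bar A_k^{1/k}.
$$
For all $c,k>0$ we have $(c/k)^{1/k}\ge e^{-1/(ec)}$. Since
$\gamma\exp(-\gamma/(e^2\mu))=0.532\ldots>1/2$, it follows that
$l(G)\ge\bar A_k^{1/k}/3$. Thus $l(G)\ge\Lambda/3$.

As $A_k(s^i)\le N\Lambda^k$, Lemma~\ref{race} applies with $\Lambda$ in place of
$u$ and $Q=N$. It gives $W_N(s^i)\le\frac52\Lambda$ for $N\ge3$. For $N=2$ we
have $W_2(s^i)\le s^i_{1:T}\le2\Lambda$.

(ii) Here $\rho\ge\ln(1/\theta)$, so $\gamma\ge1-\theta$ and
$l(G)\ge(1-\theta)^2u$. By (\ref{root}), $\sum_{k\ge1}A_k(s^i)/(ku^k)\le N/\mu$.
For $v>u$ and $r=u/v$ we have $kr^k\le r+\dots+r^k\le u/(v-u)$. So
Lemma~\ref{race} applies with $Q=N/\mu$. The assumption on $n$ means that
$Q/(n-1)\le\theta$. Hence
$$
l(G)\ge\frac{(1-\theta)^2}{1+\theta}W_n(s^i)\ge(1-3\theta)W_n(s^i).
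$$
$\triangle$

Theorems~\ref{upper} and~\ref{main} give (\ref{summary}) and the following
description of all monotone guarantees.

\begin{corollary}\label{greatest}
For every game, $\Lambda(G)/3\le\Val(G)\le400\Lambda(G)$. Every function
$\Phi\le\Lambda/3$ is a guarantee, and every monotone guarantee satisfies
$\Phi\le400\Lambda$. The algorithm of Theorem~\ref{main}(i) earns at least
$\Phi(G)/1200$ simultaneously for all monotone guarantees $\Phi$ and all games $G$.
\end{corollary}
{\it Proof}. The function $\Lambda/3$ is a monotone guarantee, and every
monotone guarantee is at most $\Val$. Now use Theorem~\ref{upper}. $\triangle$

\medskip
{\bf Remark}. Put $\bar K(\lambda)=\frac1N\sum_iK_{s^i}(\lambda)$. Prod with a
fixed learning rate $\lambda$ satisfies $\prod_t(1+\lambda l_t)=\bar K(\lambda)$,
so it guarantees $\lambda^{-1}\ln\bar K(\lambda)$. Let $P$ be the supremum of
this bound over $\lambda>0$. Then $P\le\Lambda\le eP$. The first inequality
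follows from $\bar K(\lambda)\le e^{\lambda\Lambda}$, and the second from
$\bar A_k\lambda^k/k!\le e^{\lambda P}$ at $\lambda=k/P$. Thus the bound of Prod
tuned in hindsight is, up to a constant, the best possible monotone guarantee.
Tuning it online over all of $(0,\infty)$ costs only a constant factor.

\section{Special classes of games}\label{special}

Suppose first that only one expert gains. If he receives two gains $x$ and $y$,
then
$$
\Lambda=\max\big\{(x+y)/N,\ \sqrt{2xy/N}\big\}.
$$
If he receives $k$ equal gains with total $S$, then
$N^{-1/k}S/e\le\Lambda\le N^{-1/k}S$. The algorithm of Theorem~\ref{main}(i)
earns a third of these values of $\Lambda$ whatever the other experts receive.

At the other extreme are the games with limited deviations of~\cite{V08}. It is
enough that the gains of the expert with whom we compare be limited.

\begin{corollary}\label{limited}
Consider the algorithm and the number $n$ of Theorem~\ref{main}(ii). For all
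$T$, all $i$ and all $z>0$,
$$
l_{1:T}\ge(1-2\epsilon)\sum_{t\le T}\min\{s^i_t,z\}-\frac z\epsilon\ln n
\qquad\text{and}\qquad l_{1:T}\ge\frac\epsilon{3N}s^i_{1:T}.
$$
If $\max_{t\le T}s^i_t=o(s^i_{1:T})$ as $T\to\infty$, where $i$ may depend on
$T$, then $\liminf_Tl_{1:T}/s^i_{1:T}\ge1-\epsilon$.
\end{corollary}
{\it Proof}. The first bound follows from (\ref{trunc}) with $\delta=\epsilon$,
and the second from $p^i_t\ge\theta/N$. For the last statement use (\ref{trunc})
with $z=\max_{t\le T}s^i_t$, let $T\to\infty$, and then let $\delta\to0$.
$\triangle$

For the least admissible $n$ we have $\ln n=O(\ln(N/\epsilon))$. So the first
bound has the form of the multi-scale bound of~\cite{BDHN}, with no ranges given
in advance. For two experts, the second bound replaces the fraction
$e^{-2/\epsilon}(1-\epsilon)$ of~\cite{V08} by $\epsilon/6$.

\medskip
{\bf Remark}. We have not found the best constants. By Proposition~\ref{half},
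the largest $c$ such that $c\Lambda$ is a guarantee for all $N$ lies between
$1/3$ and $1/2$, and we have not tried to optimize the constant 400. Our results
concern expected nonnegative gains. Bounds that depend on the times of the
gains, such as bounds for switching between experts, are not monotone in our
sense and are not covered by Corollary~\ref{greatest}.

\appendix

\section{The lower tail of a sum of exponential variables}\label{app}

We use Pr\'ekopa's theorem~\cite{Pre} in the following form: a convolution of
log-concave densities is log-concave, and so is the distribution function of a
log-concave density.

\begin{lemma}\label{tail}
Let $X=\sum_jx_j\xi_j$, where the $\xi_j$ are independent exponential variables
with mean 1. Then for all $v>0$
$$
P\{X\le v\}\ge\Big(\sum_{k\ge0}A_k(x)v^{-k}\Big)^{-1}.
$$
\end{lemma}
{\it Proof}. The case of an empty list is trivial. Otherwise let $F$ and $f$ be
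the distribution function and the density of $X$, and let $\xi$ be another
exponential variable with mean 1. For $z>0$,
\begin{equation}\label{identity}
zf(z)=\sum_j\big(F(z)-EF(z-x_j\xi)\big).
\end{equation}
Indeed, $f$ and $F$ have Laplace transforms $1/K_x(\lambda)$ and
$1/(\lambda K_x(\lambda))$. So both sides of (\ref{identity}) have the transform
$K_x(\lambda)^{-1}\sum_jx_j/(1+\lambda x_j)$, and both are continuous.

Since $F$ is log-concave, $F(z-y)/F(z)$ is nondecreasing in $z>0$ for every
$y\ge0$. By (\ref{identity}), $zf(z)/F(z)$ is nonincreasing. This means that
$\ln F$ is a concave function of $\ln z$. Its tangent at $z=v$ gives
$$
F(z)\le F(v)(z/v)^\kappa\quad\text{for all }z>0,\qquad\kappa=vf(v)/F(v).
$$
Therefore
$$
\frac1{K_x(\lambda)}=\lambda\int_0^\infty e^{-\lambda z}F(z)\,dz
\le\frac{F(v)\Gamma(\kappa+1)}{(\lambda v)^\kappa},
$$
and
$$
\sum_{k\ge0}\frac{A_k(x)}{v^k}=\int_0^\infty K_x(y/v)e^{-y}dy
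\ge\int_0^\infty\frac{y^\kappa e^{-y}}{F(v)\Gamma(\kappa+1)}dy=\frac1{F(v)}.
$$
$\triangle$

\end{document}
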